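\documentclass[11pt, reqno]{amsart}
\usepackage{amssymb, bm, booktabs, enumitem, fullpage, mathtools}
\usepackage[mathscr]{eucal}
\usepackage{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\setlist[enumerate]{label=\textup{(\alph*)}}

\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\vec}[1]{\bm{\mathrm{#1}}}
\newcommand{\mat}[1]{\bm{\mathrm{#1}}}
\newcommand{\ten}[1]{\bm{\mathscr{#1}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\defeq}{\vcentcolon=}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\newcommand{\norm}[1]{\lVert #1 \rVert}
\newcommand{\mn}[1]{\lvert\!\lvert\!\lvert #1 \rvert\!\rvert\!\rvert}
\newcommand{\inner}[2]{\langle #1, #2 \rangle}
\newcommand{\bighd}{\mathop{\vcenter{\hbox{\LARGE$\ast$}}}}
\newcommand{\diag}{\operatorname{diag}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
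\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title[The basin of attraction of CP-AltLS]{The basin of attraction of the
alternating least squares algorithm for CP tensor decompositions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Alternating least squares (AltLS) recovers an orthogonal CP decomposition
from a sufficiently accurate initial guess. For a tensor of order $N$, rank
$R$, and weight ratio $\kappa$, Hu, Iwen, Needell, and Wang showed that
initial angles of size $\kappa^{-1/(N-2)}R^{-1/(N-1)}$ suffice.

We find the optimal radius for the parallel iteration treated in their
theorem. For $R \geq N4^{N-1}$, it is $(\kappa\sqrt{R})^{-1/(N-1)}$ up to
explicit absolute constants: inside this radius the iteration converges with
order $N-1$, and outside it a component can be lost permanently. For factor
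matrices of coherence $\mu$, we prove local linear convergence whenever
$\mu \leq \frac{1}{25}R^{-1/(N-1)}$, whatever the weights, and we find the
optimal radius on a range of $\mu$ containing the one they cover. For the
standard serial iteration, we enlarge the guaranteed radius and obtain the
sharp order of convergence in the orthogonal case, which is $2+\sqrt{5}$ when
$N=3$.
\end{abstract}

\maketitle

\section{Introduction}

A \emph{tensor} is an array indexed along several \emph{modes}, and a
\emph{CP decomposition} writes it as a weighted sum of outer products of
vectors. The vectors belonging to one mode are the columns of a \emph{factor
matrix}. In data analysis the factors themselves are usually the objects of
interest, so one wants an algorithm to recover each of them \cite{KB}.

The most common choice is \emph{alternating least squares} (AltLS), due to
Carroll and Chang \cite{CC} and Harshman \cite{Ha}, which repeatedly fits one
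factor matrix with the others held fixed. The underlying problem is
nonconvex, and the outcome depends on the initial guess. This paper asks how
accurate that guess has to be, as a function of the rank, the spread of the
weights, and the coherence of the factors.

\subsection{Prior work}

Uschmajew \cite{Us} proved local linear convergence at nondegenerate minima,
without estimating the size of the neighbourhood. Quantitative guarantees for
related algorithms were given by Anandkumar, Ge, and Janzamin \cite{AGJ}, who
use rank-one updates, and by Sharan and Valiant \cite{SV}, who orthogonalize
the iterates. Singh and Solomonik \cite{SS} introduced a different
alternating method whose error is bounded by a product of the preceding $N-1$
errors, and derived its order of convergence from this recurrence. Tang,
Chhor, Klopp, and Zhang \cite{TCKZ} obtained statistical error bounds for
suitably initialized AltLS on noisy tensors and identified a quadratic phase
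followed by a linear one.

The closest work is that of Hu, Iwen, Needell, and Wang \cite{HINW}, whose
setting and terminology we adopt. Consider a tensor of order $N \geq 3$ with
$R$ components and weight ratio $\kappa$, and let $\epsilon_0$ be the largest
sine of an angle between an initial factor and the corresponding exact one.
For orthonormal factors, \cite[Theorem 3.2]{HINW} gives convergence with
order $N-1$ if $\epsilon_0 < C\kappa^{-1/(N-2)}R^{-1/(N-1)}$. For factors of
coherence $\mu$, \cite[Theorem 3.4]{HINW} gives linear convergence if
$\max\{\epsilon_0,\mu\} < C(\kappa R^2)^{-1/(N-2)}$. Both theorems are stated
for a parallel form of the algorithm and then carried over to the standard
serial form. Both give sufficient conditions only, and we know of no earlier
result that determines the radius of convergence.

\subsection{Contributions}

We improve both theorems of \cite{HINW} and prove that the new radius is
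optimal. The table lists the admissible sizes for the parallel algorithm,
with absolute constants omitted.

\begin{center}
\begin{tabular}{lll}
\toprule
\textbf{Quantity} & \textbf{In \cite{HINW}} & \textbf{Here} \\
\midrule
$\epsilon_0$, orthogonal case
  & $\kappa^{-1/(N-2)}R^{-1/(N-1)}$
  & $(\kappa\sqrt{R})^{-1/(N-1)}$ (optimal) \\
$\epsilon_0$, with $\mu$ as in \cite{HINW}
  & $(\kappa R^2)^{-1/(N-2)}$
  & $(\kappa\sqrt{R+R^2\mu})^{-1/(N-1)}$ (optimal) \\
$\mu$
  & $(\kappa R^2)^{-1/(N-2)}$
  & $R^{-1/(N-1)}$ (optimal for $N=3$) \\
\bottomrule
\end{tabular}
\end{center}

For third-order tensors, the orthogonal radius thus grows from
$\kappa^{-1}R^{-1/2}$ to $\kappa^{-1/2}R^{-1/4}$, and the admissible
coherence grows from $\kappa^{-1}R^{-2}$ to $R^{-1/2}$. Our counterexample
shows in particular that no radius independent of the rank exists, even for
orthonormal factors with equal weights. For the serial algorithm in the
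orthogonal case, we halve the exponent of $R$ in the radius and raise the
order of convergence from $N-1$ to its sharp value.

\subsection{Organization}

Section \ref{S:notation} introduces the norms on which the analysis rests.
Section \ref{S:convergence} states the main results. Convergence is proved in
Section \ref{SS:upper}, the counterexample is constructed in Section
\ref{SS:lower}, and the serial algorithm is treated in Section
\ref{SS:serial}. Section \ref{S:examples} contains two short examples
concerning the orders of convergence and the coherence condition. The
supporting lemmas are proved in Appendix \ref{appendix}.

\section{Notation and preliminaries} \label{S:notation}

Throughout, $N \geq 3$ and $p \defeq N-1$. The columns of a matrix $\mat{A}$
are $\vec{a}_r$ and its entries are $a_{ir}$. We write $\vec{e}_i$ for the
standard basis vectors, $\vec{1}$ and $\mat{J}$ for the all-ones vector and
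matrix, and $\norm{\cdot}$ for the Euclidean norm of a vector or tensor.
Absolute values of vectors and matrices, and inequalities between them, are
entrywise.

\subsection{Tensor operations and norms}

The outer, Kronecker, Khatri--Rao (columnwise Kronecker), and Hadamard
(entrywise) products are $\circ$, $\otimes$, $\odot$, and $\ast$. The
entrywise $q$th power of $\mat{M}$ is $\mat{M}^{\ast q}$, and $\mat{X}_{(n)}$
is the mode-$n$ matricization of a tensor $\ten{X}$.

\begin{definition}[Coherence-adapted norms]
Let $\mu \in [0,1)$. For $\vec{x} \in \R^R$, put
\[
  \norm{\vec{x}}_\mu \defeq
  \bigl((1-\mu)\norm{\vec{x}}_2^2 + \mu\norm{\vec{x}}_1^2\bigr)^{1/2},
\]
and let $\norm{\cdot}_*$ be the dual norm. For $\mat{M} \in \R^{R\times R}$,
put
\[
  \mn{\mat{M}} \defeq
  \bigl\lVert (\norm{\vec{m}_1}_\mu,\dots,\norm{\vec{m}_R}_\mu) \bigr\rVert_*.
\]
\end{definition}

All three norms are nondecreasing functions of the absolute values of the
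entries. When $\mu=0$, the vector norms are Euclidean and $\mn{\cdot}$ is the
Frobenius norm.

\subsection{Tensor CP decompositions}

\begin{definition}[Coherently and orthogonally decomposable tensors]
A tensor is \emph{$\mu$-coherently decomposable} if
\begin{equation} \label{cp}
  \ten{X} = \sum_{r=1}^R \lambda_r\,
  \vec{a}^{(1)}_r \circ \cdots \circ \vec{a}^{(N)}_r,
\end{equation}
where the weights $\lambda_r$ are nonzero and each factor matrix
$\mat{A}^{(n)} \in \R^{I_n\times R}$ has unit columns with
$\abs{\inner{\vec{a}^{(n)}_i}{\vec{a}^{(n)}_r}} \leq \mu$ for $i \neq r$. It
is \emph{orthogonally decomposable} if this holds with $\mu=0$.
\end{definition}

Given \eqref{cp}, let $\mat{\Lambda} \defeq \diag(\vec{\lambda})$, let
$\kappa \defeq \max_r\abs{\lambda_r}/\min_r\abs{\lambda_r}$, and define
\[
  \sigma \defeq \sqrt{1+(R-1)\mu}, \qquad
  L \defeq \sigma\sqrt{R}, \qquad
  \rho \defeq (\kappa L)^{-\frac{1}{N-1}}, \qquad
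  \tau \defeq \bigl(1+\mu R^{2/N}\bigr)^{\frac{N}{2(N-2)}}.
\]
Note that $\max\{\sqrt{R},R\sqrt{\mu}\} \leq L \leq R$. Moreover, $\tau=1$ if
$\mu=0$, and $\tau \leq 2^{3/2}$ if $\mu \leq R^{-2/N}$.

\begin{definition}[Weighted error]
Let $\mat{B}$ approximate $\mat{A}^{(n)}$, and let
$x_r \defeq \abs{\sin\angle(\vec{b}_r,\vec{a}^{(n)}_r)}$. The \emph{weighted
error} of $\mat{B}$ is
$\eta \defeq \norm{\vec{\lambda}\ast\vec{x}}_*/\min_r\abs{\lambda_r}$.
\end{definition}

By Lemma \ref{L:vector}(a), we have
$\max_r x_r \leq \norm{\vec{x}}_* \leq \eta$.

\section{Local convergence of CP-AltLS} \label{S:convergence}

We first recall the algorithm. Given approximate factor matrices
$\mat{B}^{(m)}$ for $m \neq n$, let
\[
  \mat{K} \defeq \bigodot_{m\neq n}\mat{B}^{(m)}, \qquad
  \mat{H} \defeq \mat{K}^\top\mat{K}
    = \bighd_{m\neq n}(\mat{B}^{(m)})^\top\mat{B}^{(m)}, \qquad
  \mat{P} \defeq \bighd_{m\neq n}(\mat{A}^{(m)})^\top\mat{B}^{(m)}.
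\]
An \emph{update} of mode $n$ computes the least squares solution
\begin{equation} \label{update}
  \widehat{\mat{A}} = \mat{X}_{(n)}\mat{K}\mat{H}^+
  = \mat{A}^{(n)}\mat{\Lambda}\mat{P}\mat{H}^+
\end{equation}
and normalizes its columns, whose norms are the approximate weights. If
$\mat{H}$ is invertible, then multiplying the input columns by nonzero
scalars only rescales the output columns. A zero column is left at zero and
assigned sine $1$. Under the hypotheses of our convergence theorems,
$\mat{H}$ is always invertible and no zero column occurs.

An \emph{iteration} updates the modes $n=1,\dots,N$. In \emph{parallel}
CP-AltLS \cite[Algorithm 2]{HINW}, every update uses the matrices from the
previous iteration. In \emph{serial} CP-AltLS \cite[Algorithm 1]{HINW}, every
update uses the newest matrices. In either case, $\mat{A}^{(n,k)}$ denotes
the approximation to $\mat{A}^{(n)}$ after $k$ iterations,
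\[
  \epsilon_k \defeq \max_{n\in[N],\,r\in[R]}
  \abs{\sin\angle(\vec{a}^{(n,k)}_r,\vec{a}^{(n)}_r)},
\]
and $\eta_k \geq \epsilon_k$ is the largest weighted error of
$\mat{A}^{(1,k)},\dots,\mat{A}^{(N,k)}$.

We start with orthonormal factors.

\begin{theorem}[Local convergence for orthogonally decomposable tensors]
\label{T:odeco}
Let $\ten{X}$ be as in \eqref{cp} with $\mu=0$, so that
$\rho=(\kappa\sqrt{R})^{-1/(N-1)}$. If $\epsilon_0 \leq \rho/25$, then for
all $k \geq 1$ parallel CP-AltLS satisfies
\begin{enumerate}
  \item $\eta_{k+1} \leq 5^{N-2}\eta_k^{N-1}$;
  \item $\epsilon_k \leq \eta_k \leq \frac15(8\epsilon_0/\rho)^{(N-1)^k}$.
\end{enumerate}
\end{theorem}

For incoherent factors, the weights affect the required initial accuracy, but
they affect neither the admissible coherence nor the rate.

\begin{theorem}[Local convergence for incoherently decomposable tensors]
\label{T:ideco}
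Let $\ten{X}$ be as in \eqref{cp}, and suppose that
\[
  \mu \leq \tfrac{1}{25}R^{-\frac{1}{N-1}}
  \qquad\text{and}\qquad
  \theta \defeq
  \bigl(\tau\kappa L\,\epsilon_0(\epsilon_0+\mu)^{N-2}\bigr)^{\frac{1}{N-1}}
  \leq \tfrac{1}{25}.
\]
Then parallel CP-AltLS satisfies
\begin{enumerate}
  \item $\epsilon_k \leq \eta_k \leq (4\theta)^{N-1}\,3^{-(N-2)(k-1)}$ for
    all $k \geq 1$;
  \item $\limsup_{k\to\infty}\epsilon_k^{1/k} \leq N(1+(R-1)\mu)\mu^{N-2}$.
\end{enumerate}
\end{theorem}

In the opposite direction, an initial error of a constant times $\rho$ can
make the algorithm miss an entire component.

\begin{theorem}[Loss of a component] \label{T:lower}
Let $R \geq N4^{N-1}$, $\kappa \geq 1$, and $\mu\in[0,1)$. There are a tensor
\eqref{cp} with these parameters and with invertible $R\times R$ factor
matrices, and an initial guess with $\epsilon_0 \leq 4000\rho$, for which
parallel CP-AltLS satisfies
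\[
  (\vec{a}^{(n)}_1)^\top\mat{A}^{(n,k)} = \vec{0}
  \qquad\text{for all $n\in[N]$ and $k \geq 6$.}
\]
For these $k$ we have $\epsilon_k=1$, and every tensor with factor matrices
$\mat{A}^{(1,k)},\dots,\mat{A}^{(N,k)}$ is at distance at least
$\min_r\abs{\lambda_r}$ from $\ten{X}$.
\end{theorem}

Define the \emph{basin radius} $r_N(\kappa,R,\mu)$ as the supremum of the
$r\in[0,1]$ with the following property: for every decomposition \eqref{cp}
with weight ratio at most $\kappa$, and every initial guess with
$\epsilon_0<r$, parallel CP-AltLS gives $\epsilon_k\to0$.

\begin{corollary}[The basin radius] \label{C:radius}
Let $R \geq N4^{N-1}$. Then
\[
  \tfrac{1}{25}(\kappa\sqrt{R})^{-\frac{1}{N-1}}
  \leq r_N(\kappa,R,0) \leq 4000(\kappa\sqrt{R})^{-\frac{1}{N-1}}.
\]
More generally, if $\mu \leq \frac{1}{60}\min\{\rho,R^{-2/N}\}$, then
$\rho/60 \leq r_N(\kappa,R,\mu) \leq 4000\rho$.
\end{corollary}

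\begin{remark}
The lower bounds hold for every $R$. Since $L \leq R$, the condition on $\mu$
is satisfied whenever $\mu \leq \frac{1}{60}(\kappa R^2)^{-1/(N-2)}$, and
hence throughout the range of \cite[Theorem 3.4]{HINW}. The constants have
not been optimized.
\end{remark}

\subsection{Local convergence for orthogonally and incoherently decomposable
tensors} \label{SS:upper}

As in \cite{HINW}, the task is to show that $\mat{P}\mat{H}^{-1}$ in
\eqref{update} is close to $\mat{I}$. We do this in two stages. In the first
iteration we know only that each angle is small, and converting this into a
bound on the weighted error costs a factor $\kappa L$ (Lemma
\ref{L:coarse}). We do not ask the angles to decrease in this iteration. From
then on, the weighted error contracts without any factor $\kappa L$ (Lemma
\ref{L:fine}). The reason is that each term in row $i$ of $\mat{P}-\mat{H}$
contains the error of component $i$, which absorbs the weight $\lambda_i$
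that multiplies this row.

We begin with a single update of mode $n$. Scale $\ten{X}$ so that
$\min_r\abs{\lambda_r}=1$. For $m\neq n$, let $\vec{x}^{(m)}$ be the vector
of sines of the current approximation and $\eta^{(m)}$ its weighted error,
and assume that all these sines are at most $1/25$. Rescale the columns so
that $\vec{b}^{(m)}_r$ is the orthogonal projection of $\vec{a}^{(m)}_r$ onto
the span of the current $r$th column. Then
$\mat{F}^{(m)} \defeq \mat{A}^{(m)}-\mat{B}^{(m)}$ satisfies
\[
  \vec{f}^{(m)}_r \perp \vec{b}^{(m)}_r, \qquad
  \norm{\vec{f}^{(m)}_r} = x^{(m)}_r, \qquad
  \norm{\vec{b}^{(m)}_r}^2 = 1-(x^{(m)}_r)^2.
\]
Define
\begin{equation} \label{STZ}
  \mat{S}^{(m)} \defeq \abs{(\mat{A}^{(m)})^\top\mat{F}^{(m)}}, \qquad
  \mat{T}^{(m)} \defeq \abs{(\mat{F}^{(m)})^\top\mat{B}^{(m)}}, \qquad
  \mat{Z}^{(m)} \defeq \mu\mat{J}+\mat{S}^{(m)}+\mat{T}^{(m)},
\end{equation}
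and let $\mat{Z} \defeq \bighd_{m\neq n}\mat{Z}^{(m)}$. In each mode,
$\inner{\vec{b}_i}{\vec{b}_r} =
\inner{\vec{a}_i}{\vec{b}_r}-\inner{\vec{f}_i}{\vec{b}_r}$, and
$\abs{\inner{\vec{a}_i}{\vec{b}_r}} \leq \mu+s_{ir}$ for $i\neq r$. Hence the
off-diagonal entries of $\mat{H}$ are bounded in absolute value by those of
$\mat{Z}$, and $\mat{P}$ and $\mat{H}$ have the same diagonal. Expanding the
products gives
\begin{equation} \label{difference}
  \abs{\mat{P}-\mat{H}}
  \leq \mat{Z}-\bighd_{m\neq n}(\mu\mat{J}+\mat{S}^{(m)})
  \leq \sum_{m\neq n}\mat{T}^{(m)}\ast\bighd_{l\neq m,n}\mat{Z}^{(l)}.
\end{equation}

Let $\delta \defeq \min_r h_{rr}-\mn{\mat{Z}}$. Splitting $\mat{H}$ into its
diagonal and off-diagonal parts and using Lemma \ref{L:matrix}(a), we get
$\mn{\mat{Y}\mat{H}} \geq \delta\mn{\mat{Y}}$ for every $\mat{Y}$. If
$\delta>0$, it follows that $\mat{H}$ is invertible and
\[
  \widehat{\mat{A}} = \mat{A}^{(n)}(\mat{\Lambda}+\mat{Y}),
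  \qquad\text{where}\quad
  \mat{Y} \defeq \mat{\Lambda}(\mat{P}-\mat{H})\mat{H}^{-1}.
\]
By Lemma \ref{L:vector}(b),
$\norm{\widehat{\vec{a}}_r-\lambda_r\vec{a}^{(n)}_r} \leq
\norm{\vec{y}_r}_\mu$. The distance from $\lambda_r\vec{a}^{(n)}_r$ to the
span of $\widehat{\vec{a}}_r$ is $\abs{\lambda_r}$ times the new sine, so the
new weighted error $\eta'$ satisfies
\begin{equation} \label{basic}
  \eta' \leq \mn{\mat{Y}} \leq \delta^{-1}\mn{\mat{\Lambda}(\mat{P}-\mat{H})}.
\end{equation}
No column vanishes if this bound is less than $1$. Finally,
$h_{rr} \geq 0.9984^p$ and $0.98^2+0.18^2<0.9984^2$. Since $p\geq2$, we
conclude that
\begin{equation} \label{delta}
  \mn{\mat{Z}} \leq 0.18^p \quad\Longrightarrow\quad \delta \geq 0.98^p.
\end{equation}

\begin{proof}[Proof of Theorems \ref{T:odeco} and \ref{T:ideco}]
When $\mu=0$ we have $\theta=\epsilon_0/\rho$, so the hypotheses of Theorem
\ref{T:ideco} hold in both cases. Put $\zeta_k \defeq \tau\eta_k$ and
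$\nu \defeq \sigma^{2/(N-2)}\mu$.

Consider the first iteration. Since
$\epsilon_0^p \leq L\epsilon_0^p \leq \theta^p$, all sines are at most $1/25$
and Lemma \ref{L:coarse} applies. Using $3p\,2^{p-1} \leq 3.5^p$, we obtain
\[
  \mn{\mat{Z}-\mu^p\mat{J}}
  \leq 3pL\epsilon_0(\mu+2\epsilon_0)^{p-1}
  \leq \frac{(3.5\,\theta)^p}{\tau\kappa}.
\]
In particular, $\mn{\mat{Z}} \leq R\mu^p+0.14^p \leq 0.18^p$. By
\eqref{difference}, $\abs{\mat{P}-\mat{H}} \leq \mat{Z}-\mu^p\mat{J}$, so
\eqref{basic} and \eqref{delta} give
\begin{equation} \label{first}
  \zeta_1 \leq (25\theta/7)^p \leq 1/49.
\end{equation}

Next, consider any update in which
$\zeta^{(m)} \defeq \tau\eta^{(m)} \leq \zeta \leq 1/25$ for all $m\neq n$.
Lemmas \ref{L:fine}(a) and \ref{L:matrix}(c) give
$\mn{\mat{Z}} \leq (R^{1/p}\mu+3\zeta)^p \leq 0.16^p$. By \eqref{basic} and
Lemma \ref{L:fine}(b),
\begin{equation} \label{recursion}
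  \tau\eta' \leq \frac{1+\zeta}{\delta}
  \sum_{m\neq n}\zeta^{(m)}\prod_{l\neq m,n}(\nu+2\zeta^{(l)}),
  \qquad
  \frac{1+\zeta}{\delta} \leq \frac{1.04}{0.98^p} \leq 1.1^{p-1}.
\end{equation}
We have $\nu^{p-1} \leq \mu^{p-1}+R\mu^p \leq 1.04\cdot25^{1-p}$, so
$\nu \leq 0.0416$. As $p \leq 2^{p-1}$, it follows that
\begin{equation} \label{contraction}
  \tau\eta' \leq (3\nu+5\zeta)^{p-1}\zeta \leq 3^{1-p}\zeta.
\end{equation}
Starting from \eqref{first}, induction gives
$\zeta_{k+1} \leq 3^{1-p}\zeta_k$ for all $k\geq1$. This proves Theorem
\ref{T:ideco}(a).

As $\zeta\to0$, we have $\delta \geq 1-R\mu^p-o(1)$. Therefore
\eqref{recursion} gives
\[
  \zeta_{k+1} \leq \Bigl(\frac{p\,\nu^{p-1}}{1-25^{-p}}+o(1)\Bigr)\zeta_k,
\]
and Theorem \ref{T:ideco}(b) follows from $p/(1-25^{-p}) \leq N$.

If $\mu=0$, then $\nu=0$ and $\tau=1$, so \eqref{contraction} reads
$5\eta_{k+1} \leq (5\eta_k)^p$. This is Theorem \ref{T:odeco}(a). Since
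$25\sqrt5/7<8$, \eqref{first} gives $5\eta_1 \leq (8\theta)^p$, and part (b)
follows by iteration.
\end{proof}

\begin{remark}
The computed weight is $h_{rr}^{1/2}\norm{\widehat{\vec{a}}_r}$ in the
scaling used above. It differs from $\abs{\lambda_r}$ by at most
$\mn{\mat{Y}}+p\abs{\lambda_r}\epsilon_{k-1}^2$. The proof bounds
$\mn{\mat{Y}}$ along with $\eta'$, so the weights also converge up to sign.
\end{remark}

\subsection{Failure of convergence outside the basin} \label{SS:lower}

The construction follows three distinguished components, all of which are
initialized exactly. The initial factors of the remaining components lean
slightly towards these three. In the first iteration, the many small errors
add up and give the three distinguished columns in each mode a Gram matrix of
our choosing. We use a separate group of components for each mode, so that in
the second iteration the distinguished components decouple exactly from the
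rest. What remains is a problem of rank three, and Lemma \ref{L:three}
supplies Gram matrices for which it loses its first component.

\begin{proof}[Proof of Theorem \ref{T:lower}]
\emph{The tensor.} Let $M$ be the largest multiple of $4^{N-2}$ with
$3+2NM \leq R$. Then $M \geq (R-3)/(4N) \geq R/(5N)$, so
\[
  L_M \defeq \sqrt{M(1-\mu)+M^2\mu} \geq L/(5N).
\]
Let $Q \defeq \{1,2,3\}$. Choose disjoint sets
$\Omega_{n\alpha}\subset[R]\setminus Q$ of size $M$ for $n\in[N]$ and
$\alpha\in\{1,2\}$, and put $\Omega_n \defeq \Omega_{n1}\cup\Omega_{n2}$. Let
$\mat{A}^{(n)}$ be the $R\times R$ identity with its diagonal blocks on
$\Omega_{n1}$ and $\Omega_{n2}$ replaced by the positive definite square root
of $(1-\mu)\mat{I}+\mu\mat{J}\in\R^{M\times M}$. Its columns are unit vectors
with coherence $\mu$, and the two vectors
\[
  \vec{z}_{n\alpha} \defeq L_M^{-1}\sum_{i\in\Omega_{n\alpha}}\vec{a}^{(n)}_i
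  \qquad (\alpha=1,2)
\]
are orthonormal. Take $\lambda_r=1$ for $r\in Q$ and $\lambda_r=\kappa$
otherwise.

The first row and column of every $\mat{A}^{(n)}$ are those of the identity.
Hence, by \eqref{update}, the first row of $\widehat{\mat{A}}$ is the
entrywise product of the first rows of the $\mat{B}^{(m)}$, $m\neq n$,
multiplied by $\mat{H}^+$. In particular,
\begin{equation} \label{trap}
  \vec{e}_1^\top\mat{A}^{(m,k)}=\vec{0}
  \quad\Longrightarrow\quad
  \vec{e}_1^\top\mat{A}^{(n,k+1)}=\vec{0} \ \text{ for all } n\neq m.
\end{equation}
Since $x_{1\cdots1}=1$, all the assertions follow once the first rows are
shown to vanish for $k\geq6$. If $4000\rho\geq1$, any initial guess with zero
first rows will do. We therefore assume that $4000\rho<1$.

\emph{The initial guess.} Take the matrices $\mat{G}^{(n)}$ of Lemma
\ref{L:three}. Positive scalar multiples have the same properties, so we may
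assume that each has smallest eigenvalue $1$. Then
\[
  \mat{G}^{(n)} = \mat{I}+\sum_{\alpha=1}^2
  \vec{v}_{n\alpha}\vec{v}_{n\alpha}^\top,
  \qquad \vec{v}_{n\alpha}\in\R^3,\quad
  \norm{\vec{v}_{n\alpha}} \leq 5200N^{5/2}.
\]
Fix $(n,\alpha)$, write $\vec{v}=\vec{v}_{n\alpha}$, and let
$c_j \defeq (\abs{v_j}/(\kappa L_M))^{1/p}$ for $j\in Q$. Then
\[
  \norm{\vec{c}} \leq \sqrt3\,(26000N^{7/2})^{1/p}\rho
  \leq 2000\rho < \tfrac12,
\]
since the coefficient of $\rho$ is largest at $N=3$. The function
$\psi(t) \defeq (1+t^2)^p-t^{2p}$ takes values in $[1,2^p]$ on $[0,1]$. By
the intermediate value theorem, some $\gamma\in[1,2]$ satisfies
$\gamma^p=\psi(\gamma\norm{\vec{c}})$.

For $j\in Q$, let $\Sigma_j$ be the set of sign vectors
$(\chi_j^{(m)})_{m\neq n}\in\{\pm1\}^p$ whose product is $-1$ if $v_j\geq0$
and $1$ otherwise. Fix one $\chi_1\in\Sigma_1$. Assign to each
$i\in\Omega_{n\alpha}$ a pair $(\chi_2,\chi_3)\in\Sigma_2\times\Sigma_3$,
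using each of the $4^{N-2}$ pairs equally often, and set
\[
  \vec{u}^{(m)}_i \defeq \gamma\sum_{j\in Q}\chi_j^{(m)}c_j\vec{e}_j
  \qquad (m\neq n).
\]
A product of the signs over a nonempty proper subset of the $p$ modes has
mean zero on $\Sigma_j$. As in the usual polarization identity, all mixed
terms therefore cancel in the second formula below:
\begin{equation} \label{signs}
  \Bigl\langle \bigotimes_{m\neq n}\vec{u}^{(m)}_i,\,
  \vec{e}_j^{\otimes p}\Bigr\rangle = -\frac{\gamma^pv_j}{\kappa L_M},
  \qquad
  \sum_{i\in\Omega_{n\alpha}}\bigotimes_{m\neq n}\vec{u}^{(m)}_i
  \in \operatorname{span}\{\vec{e}_j^{\otimes p} : j\in Q\}.
\end{equation}
Do this for every $(n,\alpha)$. For $i\in\Omega_n$ and $m\neq n$, let the
$i$th initial column in mode $m$ be the normalization of
$\vec{e}_i+\vec{u}^{(m)}_i$. Let all other initial columns be exact. Since
$\norm{\vec{u}^{(m)}_i}=\gamma\norm{\vec{c}}$, we have
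$\epsilon_0 \leq 4000\rho$. The initial factor matrices are block triangular
and invertible, so each $\mat{H}$ in the first iteration is positive
definite.

\emph{The first iteration.} Consider the update of mode $n$, with the initial
columns left unnormalized. The exact and initial columns indexed by
$Q\cup\Omega_n$ are supported on $Q\cup\Omega_n$. For any other index $r$,
there is a mode $m\neq n$ in which the $r$th column is exact and supported
outside $Q\cup\Omega_n$: take the $m$ with $r\in\Omega_m$ if there is one,
and any $m \neq n$ otherwise. Thus $\mat{P}$, $\mat{H}$, and
$\mat{A}^{(n,1)}$ are block diagonal with respect to $Q\cup\Omega_n$ and its
complement.

The columns of $\mat{K}$ indexed by $j\in Q$ and $i\in\Omega_n$ are
\[
  \vec{k}_j = \vec{e}_j^{\otimes p}, \qquad
  \vec{k}_i = \bigotimes_{m\neq n}(\vec{e}_i+\vec{u}^{(m)}_i)
  = \vec{w}_i+\bigotimes_{m\neq n}\vec{u}^{(m)}_i,
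\]
where $\vec{w}_i$ collects the terms containing $\vec{e}_i$. The $\vec{w}_i$
are orthogonal to one another and to
$\operatorname{span}\{\vec{e}_1,\vec{e}_2,\vec{e}_3\}^{\otimes p}$. Also,
$\norm{\vec{w}_i}^2=\psi(\gamma\norm{\vec{c}})=\gamma^p$, with the parameters
of the group containing $i$. For $j\in Q$, put
\[
  \vec{y}_j \defeq \vec{k}_j+\sum_{\alpha=1}^2
  \frac{(\vec{v}_{n\alpha})_j}{\kappa L_M}\sum_{i\in\Omega_{n\alpha}}\vec{w}_i.
\]
The first formula in \eqref{signs} gives $\mat{K}^\top\vec{y}_j=\vec{e}_j$,
and the second shows that $\vec{y}_j$ lies in the range of $\mat{K}$. Hence
$\vec{y}_j$ is the $j$th column of $\mat{K}\mat{H}^{-1}$. Since
$\inner{\vec{e}_i^{\otimes p}}{\vec{w}_i}=1$, we find that
\begin{equation} \label{injected}
  \widehat{\vec{a}}_j = \mat{X}_{(n)}\vec{y}_j
  = \vec{e}_j+\sum_{\alpha=1}^2(\vec{v}_{n\alpha})_j\,\vec{z}_{n\alpha}
  \qquad (j\in Q).
\end{equation}
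These three columns have Gram matrix $\mat{G}^{(n)}$.

\emph{The remaining iterations.} Consider the update of mode $n$ in the
second iteration. Because $N\geq3$, every $r\notin Q$ lies outside $\Omega_m$
for some $m\neq n$. The block structure of $\mat{A}^{(m,1)}$ then shows that
$\mat{P}$ and $\mat{H}$ are block diagonal with respect to $Q$ and its
complement. In the scaling \eqref{injected}, their blocks on $Q$ are
$\mat{I}$ and $\bighd_{m\neq n}\mat{G}^{(m)}$. So $\mat{A}^{(n,2)}$ is block
diagonal too, and its block on $Q$ is $(\bighd_{m\neq n}\mat{G}^{(m)})^{-1}$
up to column scaling.

This block structure persists, and the blocks on $Q$ now evolve by parallel
CP-AltLS for the tensor $\sum_{j\in Q}\vec{e}_j\circ\cdots\circ\vec{e}_j$. By
Lemma \ref{L:three}, the first rows of $\mat{A}^{(1,3)}$ and
$\mat{A}^{(2,3)}$ have disjoint supports. Hence the first row of
$\mat{A}^{(3,4)}$ is zero. By \eqref{trap}, the first row is zero in modes
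$1$ and $2$ when $k=5$, and in every mode when $k\geq6$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:radius}]
The upper bounds follow from Theorem \ref{T:lower}, and the first lower bound
from Theorem \ref{T:odeco}. For the second, we have
$\mu \leq \frac{1}{25}R^{-1/p}$ and $\tau \leq 2^{3/2}$. If
$\epsilon_0 \leq \rho/60$, then
$\theta^p \leq 2^{p+1/2}\,60^{-p} \leq 25^{-p}$, so Theorem \ref{T:ideco}
applies.
\end{proof}

\subsection{Local convergence of serial CP-AltLS} \label{SS:serial}

In the first serial iteration, an update combines initial matrices with
matrices that have already been updated. H\"older's inequality lets us
estimate the two kinds separately. After that, \eqref{recursion} applies. In
the orthogonal case it becomes the product recurrence that Singh and
Solomonik \cite{SS} found for their method, and it leads to the same order.
Let $\varphi\in(1,2)$ be the positive root of
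$\varphi^{p}=1+\varphi+\dots+\varphi^{p-1}$.

\begin{theorem}[Local convergence of serial CP-AltLS] \label{T:serial}
Let $\ten{X}$ be as in \eqref{cp}, and suppose that
\[
  u \defeq \max\bigl\{L^{\frac{1}{N-1}}\epsilon_0,\,
  R^{\frac{1}{N-1}}\mu\bigr\}
  \leq \tfrac{1}{25}(\tau\kappa)^{-\frac{1}{N-2}}.
\]
Then for all $k\geq1$ serial CP-AltLS satisfies
\begin{enumerate}
  \item $\epsilon_k \leq u\,3^{-(N-2)(k-1)}$;
  \item $\epsilon_k \leq \frac15(5u)^{\varphi^{N(k-2)+2}}$ if $\mu=0$.
\end{enumerate}
\end{theorem}

For $\mu=0$, the hypothesis is
$\epsilon_0 \leq \frac{1}{25}\kappa^{-1/(N-2)}R^{-1/(2(N-1))}$. The order
$\varphi^N$ equals $2+\sqrt5$ for $N=3$ and is about $11.4$ for $N=4$.

\begin{proof}
We claim that every matrix produced in the first iteration has
$\tau\eta \leq u$. Assume this for the matrices produced so far, so that all
current sines are at most $u \leq 1/25$. If mode $m$ has been updated, then
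$\mn{(\mat{Z}^{(m)})^{\ast p}} \leq (4u)^p$ by Lemma \ref{L:fine}(a). If it
has not, then Lemma \ref{L:coarse} and $L \leq R$ give
\[
  \mn{(\mat{Z}^{(m)})^{\ast p}}
  \leq R\mu^p+3pL\epsilon_0(\mu+2\epsilon_0)^{p-1}
  \leq (1+p\,3^p)u^p \leq (4.5u)^p.
\]
By Lemma \ref{L:matrix}(c), $\mn{\mat{Z}} \leq (4.5u)^p \leq 0.18^p$. Since
$\abs{\mat{P}-\mat{H}} \leq \mat{Z}$, \eqref{basic} and \eqref{delta} yield
\[
  \tau\eta' \leq \tau\kappa(4.6u)^p \leq 4.6^p\,25^{1-p}u \leq u.
\]
This proves the claim. Estimates \eqref{recursion} and \eqref{contraction}
now apply to the $N$th update and to all later ones, which proves (a).

Let $\mu=0$, and let $z_j$ be five times the weighted error produced by the
$j$th update. Then $z_j \leq 5u<1$ for $j \leq p$. Since
$p\cdot2.2^{p-1} \leq 5^{p-1}$, \eqref{recursion} gives
$z_j \leq z_{j-1}\cdots z_{j-p}$ for $j>p$. By induction,
$z_j \leq (5u)^{\varphi^{j-p}}$. The updates in iteration $k$ have
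$j \geq N(k-1)+1$, and (b) follows.
\end{proof}

\section{Examples} \label{S:examples}

\subsection{Orders of convergence}

Take $R=2$, $\mat{A}^{(n)}=\mat{I}$, unit weights, and
$\mat{B}^{(m)}=\bigl[\begin{smallmatrix}1&t_m\\t_m&1\end{smallmatrix}\bigr]$
with small $t_m\neq0$. Put $a \defeq \prod_{m\neq n}t_m$ and
$b \defeq \prod_{m\neq n}(1+t_m^2)$. By \eqref{update}, the updated matrix is
a multiple of a matrix of the same form, with parameter
\[
  t' = -\frac{2^p-b}{b-2^pa^2}\,a.
\]
The fraction tends to $2^p-1$ as the $t_m$ tend to zero, so
$\abs{t'} \geq \prod_{m\neq n}\abs{t_m}$ near the solution. Starting from a
sufficiently small common value of the $t_m$, induction gives a $c>0$ such
that $\epsilon_k \geq c^{(N-1)^k}$ for the parallel algorithm and
$\epsilon_k \geq c^{\varphi^{Nk}}$ for the serial algorithm. The orders in
Theorems \ref{T:odeco} and \ref{T:serial} therefore cannot be increased.

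\subsection{Coherence}

Let $N=3$ and $R=2d$, where $d\geq2$ is a power of two, and let $\mat{W}$ be
a $d\times d$ Hadamard matrix divided by $\sqrt d$. Take unit weights,
$\mat{A}^{(1)}=\mat{I}$, and
$\mat{A}^{(2)}=\mat{A}^{(3)}=[\,\mat{I}\ \ \mat{W}\,]$, so that
$\mu=\sqrt{2/R}$. Since $\mat{W}\mat{W}^\top=\mat{I}$, the tensor is
unchanged if we add a vector $\vec{z}$ to the first $d$ columns of
$\mat{A}^{(1)}$ and subtract it from the others. For small
$\vec{z}\neq\vec{0}$, this gives a different decomposition, arbitrarily close
to the first, with the same coherence bound and with weight ratio at most
$2$. The iterates cannot converge to both, so $r_3(2,R,\sqrt{2/R})=0$. Thus
the condition on $\mu$ in Theorem \ref{T:ideco} is optimal up to a constant
when $N=3$.

\section{Conclusion}

For $R \geq N4^{N-1}$, the basin radius of parallel CP-AltLS on orthogonally
decomposable tensors is $(\kappa\sqrt R)^{-1/(N-1)}$ up to absolute
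constants. A small coherence replaces $\sqrt R$ by $\sqrt{R+R(R-1)\mu}$.

Three questions remain open. We have not shown that the radius in Theorem
\ref{T:serial} is optimal for the serial algorithm, nor that the radius in
Theorem \ref{T:ideco} is optimal for coherences beyond the range of Corollary
\ref{C:radius}. In addition, Theorem \ref{T:lower} uses a specially chosen
initial guess, and random initial errors may well be tolerated at a larger
radius.

\appendix
\section{Technical lemmas} \label{appendix}

The first two lemmas adapt standard facts about mixed norms. Part (c) of
Lemma \ref{L:vector} plays a role similar to that of the $2\to3$ operator
norm bounds in \cite{AGJ}.

\begin{lemma} \label{L:vector}
The following hold for vectors in $\R^R$.
\begin{enumerate}
  \item $\norm{\vec{x}}_\infty \leq \norm{\vec{x}}_*$,
    $\norm{\vec{x}}_\mu \leq \sigma^2\norm{\vec{x}}_*$,
    $\norm{\vec{1}}_\mu=L$, and $\norm{\vec{1}}_*=R/L$.
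  \item If $\mat{A}$ has $R$ unit columns with coherence at most $\mu$, then
    $\norm{\mat{A}\vec{x}} \leq \norm{\vec{x}}_\mu$ and
    $\norm{\mat{A}^\top\vec{v}}_* \leq \norm{\vec{v}}$ for all $\vec{x}$ and
    $\vec{v}$.
  \item $\norm{\vec{y}_1\ast\cdots\ast\vec{y}_p}_\mu \leq
    \tau^{p-1}\prod_{j=1}^p\norm{\vec{y}_j}_*$.
\end{enumerate}
\end{lemma}

\begin{proof}
The first claim in (a) follows from $\norm{\vec{e}_i}_\mu=1$. We have
$\norm{\vec{x}}_\mu \leq \sigma\norm{\vec{x}}_2$, and so by duality
$\norm{\vec{x}}_2 \leq \sigma\norm{\vec{x}}_*$. Also,
$\norm{\vec{x}}_\mu \geq (L/R)\norm{\vec{x}}_1$, with equality at
$\vec{x}=\vec{1}$. This gives the rest of (a).

For (b), expand
$\norm{\mat{A}\vec{x}}^2 \leq \sum_ix_i^2+\mu\sum_{i\neq r}\abs{x_ix_r}
=\norm{\vec{x}}_\mu^2$ and dualize.

For (c), let $c \defeq (1+\mu R^{2/N})^{1/2}$. Since
$\norm{\vec{x}}_2 \leq \norm{\vec{x}}_{N/p}$ and
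$\norm{\vec{x}}_1 \leq R^{1/N}\norm{\vec{x}}_{N/p}$, we have
$\norm{\vec{x}}_\mu \leq c\norm{\vec{x}}_{N/p}$. By duality,
$\norm{\vec{y}}_N \leq c\norm{\vec{y}}_*$. H\"older's inequality now gives
the claim with constant $c^N=\tau^{p-1}$.
\end{proof}

\begin{lemma} \label{L:matrix}
The following hold for matrices in $\R^{R\times R}$.
\begin{enumerate}
  \item $\mn{\mat{M}\mat{M}'} \leq \mn{\mat{M}}\,\mn{\mat{M}'}$ and
    $\mn{\mat{J}}=R$.
  \item If row $i$ of $\mat{M}$ has $*$-norm at most $w_i$ for each $i$, then
    $\mn{\mat{M}} \leq \norm{\vec{w}}_\mu$.
  \item For $\mat{V}\geq0$ and an integer $q\geq1$, the function
    $[\mat{M}] \defeq \mn{\mat{V}\ast\mat{M}^{\ast q}}^{1/q}$ is a seminorm,
    and $\mn{\mat{V}\ast\mat{M}_1\ast\cdots\ast\mat{M}_q} \leq
    \prod_{j=1}^q[\mat{M}_j]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Column $r$ of $\mat{M}\mat{M}'$ has $\mu$-norm at most
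$\sum_j\norm{\vec{m}_j}_\mu\abs{m'_{jr}} \leq
\mn{\mat{M}}\,\norm{\vec{m}'_r}_\mu$, and
$\mn{\mat{J}}=\norm{\vec{1}}_\mu\norm{\vec{1}}_*$. This proves (a).

For a positive probability vector $\omega$, let
$c_i(\omega) \defeq 1-\mu+\mu/\omega_i$. By the Cauchy--Schwarz inequality,
\[
  \norm{\vec{x}}_\mu^2=\inf_\omega\sum_ic_i(\omega)x_i^2,
  \qquad\text{and hence}\qquad
  \norm{\vec{y}}_*^2=\sup_\omega\sum_i\frac{y_i^2}{c_i(\omega)}.
\]
For any positive probability vector $\omega'$, it follows that
\[
  \mn{\mat{M}}^2
  \leq \sup_\omega\sum_r\frac{1}{c_r(\omega)}\sum_ic_i(\omega')m_{ir}^2
  \leq \sum_ic_i(\omega')w_i^2.
\]
Taking the infimum over $\omega'$ proves (b).

Finally, $\mn{\mat{M}}=\sup_{\mat{U}}\sum_{i,r}u_{ir}\abs{m_{ir}}$, where
$\mat{U}$ ranges over the nonnegative matrices in the dual unit ball. Part
(c) follows from the inequalities of Minkowski and H\"older with weights
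$u_{ir}v_{ir}$.
\end{proof}

The next two lemmas use the notation of \eqref{STZ}, with
$\min_r\abs{\lambda_r}=1$. In each mode we have $s_{ir} \leq x_r$ and
$t_{ir} \leq x_i$. By Lemma \ref{L:vector}(b), column $r$ of $\mat{S}$ has
$*$-norm at most $x_r$.

\begin{lemma} \label{L:coarse}
Let $m_1,\dots,m_p$ be modes, not necessarily distinct, in which all sines
are at most $\epsilon$. If $L\epsilon^p\leq1$, then
\[
  \mn{\mat{Z}^{(m_1)}\ast\cdots\ast\mat{Z}^{(m_p)}-\mu^p\mat{J}}
  \leq 3pL\epsilon(\mu+2\epsilon)^{p-1}.
\]
\end{lemma}

\begin{proof}
In each of these modes,
$t_{ir}=\abs{\inner{\vec{f}_i}{\vec{a}_r-\vec{f}_r}} \leq s_{ri}+\epsilon^2$.
Hence $z_{ir} \leq \mu+\epsilon^2+s_{ir}+s_{ri}$, and also
$\mu \leq z_{ir} \leq \mu+2\epsilon$. Replace the factors $z_{ir}$ one at a
time by $\min\{z_{ir},\mu+\epsilon^2\}$. This shows that the matrix in the
statement, which is nonnegative, is at most
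\[
  (\mu+2\epsilon)^{p-1}\sum_{j=1}^p
  \bigl(\mat{S}^{(m_j)}+(\mat{S}^{(m_j)})^\top\bigr)
  +p\,\epsilon^2(\mu+\epsilon^2)^{p-1}\mat{J}.
\]
Lemma \ref{L:vector}(a) gives
$\mn{\mat{S}} \leq \sigma^2\epsilon R/L=L\epsilon$, and Lemma
\ref{L:matrix}(b) gives $\mn{\mat{S}^\top} \leq L\epsilon$. It remains to
check that
\[
  R\epsilon(\mu+\epsilon^2)^{p-1} \leq L(\mu+2\epsilon)^{p-1}.
\]
If $\epsilon^2\leq\mu$, this follows from $R\epsilon \leq R\sqrt\mu \leq L$.
Otherwise the left side is at most $R\epsilon^p(2\epsilon)^{p-1}$, and
$R\epsilon^p \leq L^2\epsilon^p \leq L$.
\end{proof}

\begin{lemma} \label{L:fine}
Let $\zeta^{(m)}=\tau\eta^{(m)}$, $\nu=\sigma^{2/(N-2)}\mu$, and
$\zeta\leq1$.
\begin{enumerate}
  \item If $\zeta^{(m)}\leq\zeta$, then
    $\mn{(\mat{Z}^{(m)})^{\ast p}}^{1/p} \leq R^{1/p}\mu+3\zeta^{(m)}$.
  \item If $\zeta^{(m)}\leq\zeta$ for all $m\neq n$, then
    \[
      \mn{\mat{\Lambda}(\mat{P}-\mat{H})} \leq
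      (1+\zeta)\sum_{m\neq n}\eta^{(m)}\prod_{l\neq m,n}(\nu+2\zeta^{(l)}).
    \]
\end{enumerate}
\end{lemma}

\begin{proof}
Fix $m$, and put $q \defeq p-1$,
$\mat{V} \defeq \abs{\mat{\Lambda}}\mat{T}^{(m)}$, and
$\vec{w} \defeq \abs{\vec{\lambda}}\ast\vec{x}^{(m)}$, so that
$\norm{\vec{w}}_*=\eta^{(m)}$. In mode $m$, every vector $\vec{y}$ satisfies
\[
  \norm{\mat{B}^\top\vec{y}}_*
  \leq \norm{\mat{A}^\top\vec{y}}_*+\norm{\vec{x}}_*\norm{\vec{y}}
  \leq (1+\zeta)\norm{\vec{y}}.
\]
Hence row $i$ of $\mat{V}$ has $*$-norm at most $(1+\zeta)w_i$, and its
entries are at most $w_i$. For any mode $l$, including $l=m$, Lemmas
\ref{L:matrix}(b) and \ref{L:vector} give
\begin{align*}
  \mn{\mat{V}\ast(\mu\mat{J})^{\ast q}}
  &\leq (1+\zeta)\mu^q\norm{\vec{w}}_\mu
  \leq (1+\zeta)\eta^{(m)}\nu^q, \\
  \mn{\mat{V}\ast(\mat{T}^{(l)})^{\ast q}}
  &\leq (1+\zeta)\norm{\vec{w}\ast(\vec{x}^{(l)})^{\ast q}}_\mu
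  \leq (1+\zeta)\eta^{(m)}(\zeta^{(l)})^q.
\end{align*}
Column $r$ of $\mat{V}\ast(\mat{S}^{(l)})^{\ast q}$ is bounded by
$\vec{w}\ast(\vec{s}^{(l)}_r)^{\ast q}$, whose $\mu$-norm is at most
$\tau^q\eta^{(m)}(x^{(l)}_r)^q$ by Lemma \ref{L:vector}(c). Since
$\norm{\vec{x}^{\ast q}}_* \leq \norm{\vec{x}}_\infty^{q-1}\norm{\vec{x}}_*
\leq \norm{\vec{x}}_*^q$, we also have
\[
  \mn{\mat{V}\ast(\mat{S}^{(l)})^{\ast q}} \leq \eta^{(m)}(\zeta^{(l)})^q.
\]
In the seminorm of Lemma \ref{L:matrix}(c), these three bounds give
$[\mat{Z}^{(l)}] \leq ((1+\zeta)\eta^{(m)})^{1/q}(\nu+2\zeta^{(l)})$.
Applying that lemma to each summand in \eqref{difference} proves (b).

For (a), note that $\mat{T}^{(m)} \leq \mat{V}$, so the second bound with
$l=m$ gives $\mn{(\mat{T}^{(m)})^{\ast p}} \leq 2(\zeta^{(m)})^p$. Lemma
\ref{L:vector}(c), applied to each column, gives
$\mn{(\mat{S}^{(m)})^{\ast p}} \leq (\zeta^{(m)})^p$. Finally,
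$\mn{\mu^p\mat{J}}=R\mu^p$. Now use the triangle inequality of Lemma
\ref{L:matrix}(c), with weight $\mat{J}$ and exponent $p$.
\end{proof}

\begin{lemma} \label{L:three}
There are positive definite matrices
$\mat{G}^{(1)},\dots,\mat{G}^{(N)}\in\R^{3\times3}$, with condition numbers
at most $27\cdot10^6N^5$, that have the following property. Apply one
parallel iteration to $\sum_{j=1}^3\vec{e}_j\circ\cdots\circ\vec{e}_j$,
starting from $\mat{B}^{(n)} \defeq (\bighd_{m\neq n}\mat{G}^{(m)})^{-1}$.
Then the new factor matrices in modes $1$ and $2$ have first rows that are
multiples of $\vec{e}_1^\top$ and $\vec{e}_2^\top$, respectively.
\end{lemma}

\begin{proof}
Let $g \defeq 2^{-1/p}$ and $t \defeq 1/(1000N)$. Set $t_n \defeq t$ for
$n\geq3$. The numbers $t_1,t_2\in[t,1]$ are chosen below. Define
\[
  \mat{C}^{(3)} \defeq \begin{bmatrix}1&g&0\\g&1&0\\0&0&1\end{bmatrix},
  \qquad
  \mat{C}^{(n)} \defeq \begin{bmatrix}1&g&g\\g&1&g^4\\g&g^4&1\end{bmatrix}
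  \quad (n\neq3).
\]
Their determinants are $1-g^2$ and $(1-g^4)(1-g^2)^2$. Both are at least
$p^{-3}$, because $1-4^{-x} \geq x$ on $[0,\frac12]$. These matrices are
therefore positive definite, and since their trace is $3$, their condition
numbers are at most $27p^3$. Let
\[
  d_n \defeq t_n^{1/2}(t_1\cdots t_N)^{-1/(2p)}\in[t,1/t], \qquad
  \mat{G}^{(n)} \defeq \diag(1,d_n,1)\,\mat{C}^{(n)}\diag(1,d_n,1).
\]
The condition number of $\mat{G}^{(n)}$ is at most
$27p^3t^{-2} \leq 27\cdot10^6N^5$.

We have $\prod_{m\neq n}d_m=t_n^{-1/2}$, and $\bighd_{m\neq n}\mat{C}^{(m)}$
equals
\[
  \begin{bmatrix}1&1/2&0\\1/2&1&0\\0&0&1\end{bmatrix} \quad (n\neq3),
  \qquad
  \begin{bmatrix}1&1/2&1/2\\1/2&1&1/16\\1/2&1/16&1\end{bmatrix} \quad (n=3).
\]
Inverting and rescaling columns, we may take
\begin{align*}
  \vec{b}^{(n)}_1 &= \bigl(1,-\tfrac12\sqrt{t_n},0\bigr)^\top, &
  \vec{b}^{(n)}_2 &= \bigl(1,-2\sqrt{t_n},0\bigr)^\top, &
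  \vec{b}^{(n)}_3 &= \vec{e}_3 \quad (n\neq3), \\
  \vec{b}^{(3)}_1 &= \bigl(1,-\tfrac{8}{17}\sqrt t,-\tfrac{8}{17}\bigr)^\top, &
  \vec{b}^{(3)}_2 &= \bigl(1,-\tfrac85\sqrt t,-\tfrac25\bigr)^\top.
\end{align*}
The inner products
$\gamma^{(n)}_{ij} \defeq \inner{\vec{b}^{(n)}_i}{\vec{b}^{(n)}_j}$ are
\[
  (\gamma^{(n)}_{11},\gamma^{(n)}_{12},\gamma^{(n)}_{22}) =
  \begin{cases}
    (1+t_n/4,\ 1+t_n,\ 1+4t_n), & n\neq3, \\[2pt]
    \bigl(\frac{353+64t}{289},\ \frac{101+64t}{85},\ \frac{29+64t}{25}\bigr),
    & n=3.
  \end{cases}
\]

Every update involves a mode other than $3$. Hence the first row of $\mat{P}$
is $(1,1,0)$, and the positive definite matrix $\mat{H}$ has
$h_{13}=h_{23}=0$. The first row of $\mat{P}\mat{H}^{-1}$ is therefore a
multiple of
\[
  (h_{22}-h_{12},\ h_{11}-h_{12},\ 0),
  \qquad\text{where}\quad h_{ij}=\prod_{m\neq n}\gamma^{(m)}_{ij}.
\]
So we need $h_{11}=h_{12}$ when $n=1$, and $h_{22}=h_{12}$ when $n=2$. Put
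$\alpha \defeq \prod_{m\geq3}\gamma^{(m)}_{11}/\gamma^{(m)}_{12}$ and
$\beta \defeq \prod_{m\geq3}\gamma^{(m)}_{12}/\gamma^{(m)}_{22}$, which do
not depend on $t_1$ or $t_2$. The two conditions become
$\alpha(1+t_2/4)=1+t_2$ and $\beta(1+t_1)=1+4t_1$, that is,
\[
  t_2=\frac{4(\alpha-1)}{4-\alpha}, \qquad t_1=\frac{\beta-1}{4-\beta}.
\]

It remains to check that these values lie in $[t,1]$. At $t=0$ we would have
$\alpha=1765/1717$ and $\beta=505/493$. For $m\geq3$, each
$\gamma^{(m)}_{ij}$ lies between its value at $t=0$ and $1+4t$ times that
value, and $(1+4t)^N \leq e^{0.004}$. Hence $\alpha,\beta\in[1.02,1.04]$,
which gives $t_1,t_2\in[0.006,0.06]\subset[t,1]$.
\end{proof}

\end{document}
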